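# GEODESIC CLOSURE OF FOURIER MODELS ON HYPERBOLIC AND SPD MANIFOLDS: EXACT ANALYTIC WIDTH AND MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential images of bounded Fourier tangent fields are not closed under geodesic interpolation. We determine the size of their geodesic convex hull on hyperbolic space and on symmetric positive-definite matrices. Let $N$ be the maximum frequency, $B$ the radius and $-\Lambda^2$ the lowest sectional curvature. Apart from a flat factor, the hull lies between two balls of functions analytic in a strip, and both half-widths can be taken arbitrarily close to $w=N^{-1}\log\coth(\Lambda B/2)$. Its metric entropy is asymptotic to $(m/w)\log^2(1/\varepsilon)$, where $m$ is the dimension of the curved factor. Empirical risk minimization over the hull satisfies an oracle inequality with leading constant one and remainder $O(\log n/n)$, without realizability or a small-ball condition. Under Riemannian Gaussian noise, the minimax risk in the Fisher metric is asymptotic to $m\log n/(wn)$, and least squares over the hull attains this constant. No geodesically closed class containing the Fourier model has a smaller minimax risk.

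## 1 INTRODUCTION

A curve on a Hadamard manifold can be modeled by expanding a tangent field in a dictionary and applying the exponential map. Two notions of convexity then meet. The model is convex in its coefficients, whereas the intrinsic loss is convex along geodesics. In a curved space, the geodesic between two candidate curves usually leaves the model.

Anonymous (2026) analyzes regularized regression in such models. The explicit dictionary rate in that work needs a model that contains the ambient risk minimizer and is closed under pointwise geodesic interpolation (Assumption F.3 and Corollary F.9 there). Its Remark F.2 shows that Fourier dictionaries, which its experiments use, can fail closure after a single midpoint. This suggests a question: *if the missing geodesics are added until the Fourier model becomes closed, which curves does it contain, and what does estimating them cost?*

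Each round of interpolation creates new frequencies, and there is no bound on the number of rounds. Convexity of the distance preserves Lipschitz constants, which gives entropy $O(1/\varepsilon)$ and the rate $n^{-2/3}$. We know of no better earlier bound. We show that the hull is infinite-dimensional but uniformly analytic, and we compute the width of its strip of analyticity. Appendix A discusses related work and the origin of our tools.

**Contributions.** The paper has three main results.

(i) **The analytic width of the hull.** All curves in the hull extend holomorphically to one explicit strip. Conversely, every sufficiently small field in the curved directions that is analytic in a wider strip defines a curve in the hull (Theorem 1). This gives the metric entropy with its leading constant (Corollary 2).

(ii) **A fast oracle inequality without realizability.** Empirical risk minimization over the hull competes with the best Fourier curve at rate $K\log n/n$, for a dictionary of size $K$ and any time distribution (Theorem 3).

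(iii) **The exact statistical cost of closure.** Closure replaces the $K$ coefficients by $(m/w)\log n$ effective parameters. Least squares attains the corresponding minimax constant without a frequency cutoff or a penalty (Theorem 4).

Section 2 defines the hull, Section 3 states the results and Section 4 gives examples. All proofs are in the appendices.

## 2 FOURIER TANGENT MODELS AND THEIR GEODESIC HULL

Let $d\ge2$. The manifold $\mathcal M$ is either $\mathbb H^d$ with curvature $-1$, or $\mathrm{SPD}(d)$ with the metric $\mathrm{tr}(P^{-1}UP^{-1}V)$. Fix a reference point $p$. By homogeneity we take $p=I$ in the matrix case. The tangent space $E=\mathcal T_p\mathcal M$ has norm $|\cdot|$ and splits into a curved part $E_0$ and a flat part $E_{\rm fl}$.

| $\mathcal M$ | $\Lambda$ | $E_0$ | $E_{\rm fl}$ | $m=\dim E_0$ |
|---|---|---|---|---|
| $\mathbb H^d$ | $1$ | $E$ | $\{0\}$ | $d$ |
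| $\mathrm{SPD}(d)$ | $1/\sqrt2$ | traceless matrices | scalar matrices | $d(d+1)/2-1$ |

Time ranges over $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $dt$ is the uniform probability measure. For $N\ge1$ and $B>0$, let $\mathcal V_N$ be the set of $E$-valued trigonometric polynomials of degree at most $N$ with $\sup_t|v(t)|\le B$. Let $\mathcal V_N^{\rm fl}$ be its $E_{\rm fl}$-valued part. The Fourier model is
$$\Gamma_N=\{\mathsf{Exp}_p\circ v:v\in\mathcal V_N\}.$$
It has $K=(2N+1)\dim\mathcal M$ coefficients.

Write $P\#_sQ$ for the point at fraction $s$ of the geodesic from $P$ to $Q$. A class of curves is *geodesically closed* if it contains $t\mapsto\gamma_0(t)\#_s\gamma_1(t)$ whenever it contains $\gamma_0,\gamma_1$ and $s\in[0,1]$. The weight $s$ does not depend on time.

**Definition 1 (Geodesic hull).** The hull $\mathcal C$ is the uniform closure of the smallest geodesically closed class containing $\Gamma_N$.

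The hull is itself geodesically closed. Convexity of the distance keeps its curves in the ball $\mathcal B(p,B)$ and gives them a common Lipschitz constant, so $\mathcal C$ is compact. We use the integrated distance
$$\mathsf D^2(\gamma,\gamma')=\int\mathsf d^2(\gamma(t),\gamma'(t))\,dt.$$

Given independent copies $(T_i,Y_i)_{i\le n}$ of a pair $(T,Y)$ and a Borel loss $\ell$, put $\mathsf R(\gamma)=\mathbb E\,\ell(\gamma(T),Y)$. We study any measurable choice of
$$\hat\gamma\in\operatorname*{argmin}_{\gamma\in\mathcal C}\ \frac1n\sum_{i=1}^n\ell(\gamma(T_i),Y_i).\tag{1}$$
For losses continuous in the prediction, such a choice exists by compactness.

## 3 ASSUMPTIONS AND MAIN RESULTS

### 3.1 ASSUMPTIONS

The geometric results need no further hypothesis. Each statistical result uses one of the following two assumptions.

**Assumption 1 (Strongly convex Lipschitz loss).** For every $y$ in a set that contains $Y$ almost surely, $\ell(\cdot,y)$ is $L$-Lipschitz and geodesically $\mu$-strongly convex on $\mathcal B(p,B)$. Also $\mathbb E|\ell(p,Y)|<\infty$.

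The loss $\frac12\mathsf d^2$ satisfies this with $\mu=1$ when responses are bounded.

**Assumption 2 (Riemannian Gaussian regression).** The time $T$ is uniform. Given $T$, the response has density proportional to $\exp\{-\mathsf d^2(\gamma^\star(T),\cdot)/(2\sigma^2)\}$ with respect to Riemannian volume, for a fixed $\sigma>0$. The loss is $\frac12\mathsf d^2$.

### 3.2 ANALYTIC WIDTH AND METRIC ENTROPY

Let $\mathbb S_y=\{z\in\mathbb C:|\operatorname{Im}z|<y\}$. Let $\mathcal H_y(A)$ be the set of fields $u:\mathbb T\to E_0$ that have a holomorphic extension $\mathbb S_y\to E_0\otimes\mathbb C$ bounded by $A$. Define
$$w=\frac1N\log\coth\frac{\Lambda B}{2},\qquad\text{equivalently}\qquad\sinh(Nw)\,\sinh(\Lambda B)=1.\tag{2}$$

**Theorem 1 (Analytic width of the hull).** *For all $0<y<w<y'$ there are $a>0$ and $A<\infty$ such that*
$$\mathcal H_{y'}(a)\ \subseteq\ \{\mathsf{Log}_p\circ\gamma:\gamma\in\mathcal C\}\ \subseteq\ \mathcal H_y(A)+\mathcal V_N^{\rm fl}.\tag{3}$$
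*The constant $A$ depends only on $\mathcal M$, $B$ and $y/w$.*

For the second inclusion, we continue the model to complex time and find a compact set of complex matrices that geodesic interpolation preserves (Appendix C). For the first, we construct a curve in the hull whose Fourier coefficients are all nonzero and decay at nearly the critical rate. Every small analytic curve is then a Fréchet mean of translates and rotations of this one curve (Appendix D).

**Corollary 2 (Entropy).** *Fix $\mathcal M$, $N$ and $B$. In the metric $\mathsf D$, and also in the uniform metric, the covering numbers of the hull satisfy*
$$\log\mathcal N(\varepsilon,\mathcal C)\ \sim\ \frac{mN}{\log\coth(\Lambda B/2)}\,\log^2\frac1\varepsilon\qquad(\varepsilon\to0).$$

### 3.3 THE ORACLE INEQUALITY

**Theorem 3 (Oracle inequality without realizability).** *There are an absolute constant $C$ and a threshold $n_0=n_0(\mathcal M,B)$ with the following property. Under Assumption 1, for every law of $(T,Y)$, every $N\ge1$ and every $n\ge n_0$,*
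$$\mathbb E\,\mathsf R(\hat\gamma)\ \le\ \min_{\gamma\in\mathcal C}\mathsf R(\gamma)+C\,(1+\Lambda B)\,e^{\Lambda B}\,\frac{L^2}{\mu}\,\frac{K\log n}{n}.\tag{4}$$
*In particular, (4) holds with the minimum taken over $\Gamma_N$.*

**Remark 1 (Comparison of rates).** At zero penalty, displays (7) and (8) of Anonymous (2026) bound the excess risk at order $\kappa_B^4\sqrt{K/n}$, where $\kappa_B=\sinh(\Lambda B)/(\Lambda B)$. That bound needs realizability, closure and a small-ball constant. Theorem 3 needs none of these and is faster in $n$. It concerns a different estimator, holds in expectation and has no sparsity term.

### 3.4 EXACT MINIMAX RISK

Under Assumption 2, the Fisher information of the noise family is an invariant metric on $\mathcal M$. It is a constant multiple of the original metric on each of the curved and flat factors. Let $\mathsf D_{\mathcal I}$ be the corresponding integrated distance. On $\mathbb H^d$ it is a constant multiple of $\mathsf D$.

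**Theorem 4 (Cost of closure).** *Fix $\mathcal M,N,B,\sigma$ and grant Assumption 2. As $n\to\infty$,*
$$\inf_{\tilde\gamma}\sup_{\gamma^\star\in\mathcal C}\mathbb E\,\mathsf D_{\mathcal I}^2(\tilde\gamma,\gamma^\star)\ \sim\ \sup_{\gamma^\star\in\mathcal C}\mathbb E\,\mathsf D_{\mathcal I}^2(\hat\gamma,\gamma^\star)\ \sim\ \frac{mN}{\log\coth(\Lambda B/2)}\,\frac{\log n}{n},\tag{5}$$
*where the infimum is over all estimators. Every geodesically closed class containing $\Gamma_N$ has minimax risk at least that of $\mathcal C$.*

Thus no geodesically closed enlargement of the Fourier model can be estimated at rate $1/n$. For large $\Lambda B$, the constant in (5) is asymptotic to $\frac12mNe^{\Lambda B}$. The logarithm in $n$ and the exponential dependence on the radius are both unavoidable costs of closure.

## 4 EXAMPLES

**Two circles in the Poincaré disk.** The fields $B(\cos Nt,\pm\sin Nt)$ give the curves $\tanh(B/2)e^{\pm iNt}$. In complex time, these expressions reach the unit circle exactly at $|\operatorname{Im}t|=w$. The midpoint of the two curves moves along the real diameter, with tangent coordinate
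$$\operatorname{artanh}(\tanh B\cos Nt)=2\sum_{j\ \rm odd}\frac{e^{-jNw}}{j}\cos jNt.$$
This function is unbounded on $\mathbb S_w$, so the second inclusion in (3) fails at $y=w$. One midpoint therefore already produces a singularity at the critical distance. By Theorem 1, further interpolation never brings a singularity closer.

**Size of the constant.** Anonymous (2026) uses $\mathbb H^2$ with $N=5$ and $K=22$, at radii $B=2$ and $B=6$. The values of $m/w$ are about $36.7$ and $2017$, respectively. These are asymptotic constants and do not predict errors at the sample sizes of those experiments.

## 5 CONCLUSION

On hyperbolic and SPD manifolds, the geodesic hull of a Fourier model is a class of analytic curves with the critical width (2). This width determines its entropy and its minimax risk, including the leading constants.

The constants $a$, $A$ and $n_0$ are not explicit, and the exact asymptotics keep $N$ and $B$ fixed. Problem (1) is geodesically convex, but we give no efficient algorithm for it. We do not know whether (2) holds on every symmetric space of noncompact type.

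## REFERENCES

D. Akhiezer and S. Gindikin. On Stein extensions of real symmetric spaces. *Mathematische Annalen*, 286, 1990.

Anonymous. Regularized regression for Hadamard manifold-valued data: finite-sample bounds and tangent-space sparsity. Submission to ICLR 2027, 2026.

Y. Bedrani, F. Kittaneh and M. Sababheh. From positive to accretive matrices. arXiv:2002.11090, 2020.

Y. Boukhateb, V.-E. Brunel and A. J. Stromme. Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909, 2026.

J. Chover, P. Ney and S. Wainger. Functions of probability measures. *Journal d'Analyse Mathématique*, 26, 1973.

S. Drury. Principal powers of matrices with positive definite real part. *Linear and Multilinear Algebra*, 63, 2015.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

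Y. Golubev, B. Levit and A. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 2, 1996.

A. Goodwin. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

J. Lawson. Existence and uniqueness of the Karcher mean on unital C\*-algebras. arXiv:1901.09776, 2019.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

A. Lytchak. Non-compact convex hulls in CAT(0) spaces revisited. arXiv:2609.12189, 2026.

A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. *Journal für die reine und angewandte Mathematik*, 782, 2022.

M. Raïssouli, M. S. Moslehian and S. Furuichi. Relative entropy and Tsallis entropy of two accretive operators. *Comptes Rendus Mathématique*, 355, 2017.

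C. Schötz. Nonparametric regression in nonstandard spaces. *Electronic Journal of Statistics*, 16, 2022.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## SUPPLEMENTARY MATERIAL

## A RELATED WORK AND SCOPE OF COMPARISON

**Tangent models and regression.** The model, the closure property and the midpoint formula (10) below come from Anonymous (2026). The contraction hull in that work adds only segments ending at one oracle curve, whereas $\mathcal C$ iterates all pairwise interpolations. Schötz (2022) gives nonparametric rates for metric-valued regression under smoothness assumptions. Here analyticity is derived from the model.

**Convex hulls in curved spaces.** In generic Riemannian manifolds, hulls of three points can have nonempty interior (Lytchak & Petrunin, 2022). In general Hadamard spaces, their closures need not be compact (Goodwin, 2026; Lytchak, 2026). Boukhateb et al. (2026) give dimension-free sparse approximations of barycentric hulls. These results do not determine the entropy of $\mathcal C$.

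**Holomorphic matrix means.** The geometric mean was extended to accretive matrices by Drury (2015) and Raïssouli et al. (2017); see also Bedrani et al. (2020). The complex domain behind our argument is essentially the crown of Akhiezer & Gindikin (1990). Real analyticity of the Karcher mean in each variable is also known (Lawson, 2019). Our contribution is a strip common to all iterations, its exact width and the converse inclusion.

**Analytic classes.** For linear classes of analytic functions, entropy of order $\log^2(1/\varepsilon)$ and risk of order $\log n/n$ are classical (Kolmogorov & Tikhomirov, 1959; Golubev et al., 1996). Corollary 2 follows from Theorem 1 by the classical count. We also use weighted convolution algebras as in Chover et al. (1973), offset symmetrization (Liang et al., 2015) and the van Trees inequality (Gill & Levit, 1995).

## B GEOMETRIC BACKGROUND

Throughout the appendices, $b=\Lambda B$ and $\kappa_B=\sinh(b)/b$. Rauch comparison gives
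$$|u-v|\le\mathsf d(\mathsf{Exp}_pu,\mathsf{Exp}_pv)\le\kappa_B|u-v|\qquad(|u|,|v|\le B).\tag{6}$$
The first inequality holds for all $u,v$.

**A common matrix model.** Choose Hermitian matrices $\Sigma_1,\dots,\Sigma_d$ with $\Sigma_i\Sigma_j+\Sigma_j\Sigma_i=2\delta_{ij}I$. Represent the hyperboloid point $(x_0,x)\in\mathbb H^d$ by the positive-definite matrix $x_0I+\sum_jx_j\Sigma_j$. Two such matrices satisfy
$$P^{-1}Q+Q^{-1}P=2\cosh\mathsf d(P,Q)\,I.$$
All eigenvalues of $P^{-1}Q$ are therefore $e^{\pm\mathsf d(P,Q)}$. The embedding multiplies distances by a constant, so it preserves geodesics. We identify $v\in E$ with $\sum_jv_j\Sigma_j$.

For both manifolds we now have $p=I$ and $\mathsf{Exp}_pv=e^v$. The map $Q\mapsto P^{-1/2}QP^{-1/2}$ is the composition of the geodesic symmetries at $P^{1/2}$ and $I$. It is an isometry of $\mathcal M$ taking $P$ to $p$. Thus
$$\xi(P,Q)=\log(P^{-1/2}QP^{-1/2})\in E$$
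is the vector $\mathsf{Log}_PQ$ carried isometrically to $p$.

For $X\in E$, let $c(X)$ be the average of its largest and smallest eigenvalues. Then
$$|c(X)|\le|X|,\qquad\|X-c(X)I\|_{\rm op}\le\Lambda|X|.\tag{7}$$
On $\mathbb H^d$ this holds because the eigenvalues are $\pm|X|$. On $\mathrm{SPD}(d)$ it follows from $(\lambda_{\max}-\lambda_{\min})^2\le2\operatorname{tr}X^2$.

**Accretive matrices.** A complex matrix $P$ is *accretive* if $\operatorname{Re}P=(P+P^*)/2$ is positive definite. We use the following known fact (Bedrani et al., 2020, Theorem 4.1 and its proof). If $P,Q$ are accretive, then $P^{-1/2}QP^{-1/2}$ has no eigenvalue in $(-\infty,0]$. With principal powers and $0<s<1$,
$$P\#_sQ:=P^{1/2}(P^{-1/2}QP^{-1/2})^sP^{1/2}=\int_0^1\big((1-x)P^{-1}+xQ^{-1}\big)^{-1}\,d\nu_s(x),\tag{8}$$
where $\nu_s$ is the $\mathrm{Beta}(s,1-s)$ law. For positive-definite $P,Q$, this is geodesic interpolation.

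## C HOLOMORPHIC EXTENSION OF THE HULL

We first bound the model at complex times and then show that interpolation preserves the bound. The first lemma is classical.

**Lemma C.1 (Growth of Fourier fields).** *Let $v\in\mathcal V_N$ and $z\in\mathbb S_y$. Write $v(z)=X_1+iX_2$ with $X_1,X_2\in E$. Then $|X_1|\le B\cosh Ny$ and $|X_2|\le B\sinh Ny$.*

*Proof.* For a unit vector $e\in E$, put $f=\langle v,e\rangle/B$. Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. On the upper half-plane, $G(f(z))-N\operatorname{Im}z$ is subharmonic and bounded above, with boundary value zero. It is therefore nonpositive. By conjugation, $G(f(z))\le Ny$ throughout $\mathbb S_y$. This places $f(z)$ in the ellipse with semiaxes $\cosh Ny$ and $\sinh Ny$. Take the supremum over $e$. □

**Lemma C.2 (Accretive exponentials).** *Let $\tau>0$ satisfy $\sinh\tau\sinh b<1$. If $X_1,X_2$ are Hermitian with $\|X_1\|_{\rm op}\le b\cosh\tau$ and $\|X_2\|_{\rm op}\le b\sinh\tau$, then $e^{X_1+iX_2}$ is accretive.*

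*Proof.* Put $X=X_1+iX_2$ and
$$U(s)=\tfrac12(e^{sX}+e^{sX^*}),\qquad V(s)=\tfrac1{2i}(e^{sX}-e^{sX^*}).$$
Then $U'=X_1U-X_2V$ and $V'=X_1V+X_2U$, with $U(0)=I$ and $V(0)=0$. As long as $U$ is positive definite, $G=VU^{-1}$ satisfies
$$G'=X_2+X_1G-GX_1+GX_2G,\qquad G(0)=0.$$
Hence $\|G\|_{\rm op}$ is at most the solution of
$$r'=b\,(\sinh\tau+2r\cosh\tau+r^2\sinh\tau),\qquad r(0)=0.$$
This solution is finite until time
$$\int_0^\infty\frac{dr}{b\,(\sinh\tau+2r\cosh\tau+r^2\sinh\tau)}=\frac1b\log\coth\frac\tau2 .$$
That time exceeds one, because $\sinh\log\coth(\tau/2)=1/\sinh\tau>\sinh b$.

Suppose $U$ first becomes singular at some $s_1\le1$. Then $G$ is bounded on $[0,s_1)$, and so is $U^{-1}=e^{-sX}(I+iG)$. This is a contradiction. Thus $\operatorname{Re}e^X=U(1)$ is positive definite. □

**Proposition C.3 (Uniform extension).** *Let $0<y<w$. There is $A=A(\mathcal M,B,y/w)$ such that, for all $\gamma_0,\gamma_1\in\mathcal C$, the field $t\mapsto\xi(\gamma_0(t),\gamma_1(t))$ extends holomorphically to $\mathbb S_y$ with norm at most $A$. Its flat component has degree at most $N$, and belongs to $\mathcal V_N^{\rm fl}$ when $\gamma_0\equiv p$.*

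*Proof.* Put $\tau=Ny$. By (2), $\sinh\tau\sinh b<1$.

*An invariant set.* For $\delta>0$ define
$$\mathcal K_\delta=\{P\text{ invertible}:\operatorname{Re}P\succeq\delta I,\ \operatorname{Re}(P^{-1})\succeq\delta I\}.$$
The second condition is equivalent to $\operatorname{Re}P\succeq\delta P^*P$, and hence to $\|P-(2\delta)^{-1}I\|_{\rm op}\le(2\delta)^{-1}$. So $\mathcal K_\delta$ is compact, convex and invariant under inversion. By (8), it is closed under every $\#_s$.

Call a curve *admissible* if it has a holomorphic matrix-valued extension to $\mathbb S_y$ such that
$$e^{-i\phi(z)}\gamma(z)\in\mathcal K_\delta\qquad(z\in\mathbb S_y)\tag{9}$$
for some continuous real function $\phi$ that vanishes on $\mathbb R$ and satisfies $|\phi|\le B\sinh\tau$.

*The model is admissible.* Let $\gamma=e^v$ with $v(z)=X_1+iX_2$, and take $\phi=c(X_2)$. By Lemma C.1 and (7), Lemma C.2 applies to the matrices $X_j-c(X_j)I$. Thus $e^{-i\phi}e^{X_1+iX_2}$ is accretive. The same argument covers the whole compact set of pairs in $E^2$ with $|X_1|\le B\cosh\tau$ and $|X_2|\le B\sinh\tau$. Hence one $\delta=\delta(\mathcal M,B,\tau)$ makes all of $\Gamma_N$ admissible.

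*Interpolation preserves admissibility.* Let $\gamma_0,\gamma_1$ be admissible, and put $P_j=e^{-i\phi_j}\gamma_j$ and $\phi_s=(1-s)\phi_0+s\phi_1$. Consider
$$e^{i\phi_s}(P_0\#_sP_1)\qquad\text{and}\qquad i(\phi_1-\phi_0)I+\log(P_0^{-1/2}P_1P_0^{-1/2}).$$
On $\mathbb R$ these equal $\gamma_0\#_s\gamma_1$ and $\xi(\gamma_0,\gamma_1)$. By compactness, all spectra involved stay a fixed distance from $(-\infty,0]$. Small scalar rotations therefore factor out of the principal powers and logarithm. Consequently, neither expression changes when $\phi_0,\phi_1$ are changed slightly with $\gamma_0,\gamma_1$ fixed. Near any point we may replace the phases by constants, so both expressions are holomorphic.

The first expression satisfies (9) with phase $\phi_s$. The second is bounded by a constant $A(\mathcal M,B,\tau)$, and takes values in $E\otimes\mathbb C$ by the identity theorem.

*Passing to the hull.* By induction, every curve obtained from $\Gamma_N$ by finitely many interpolations is admissible. Montel's theorem passes the bounded extension of $\xi$ to uniform limits.

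On $\mathrm{SPD}(d)$, the function $\log\det$ is affine along geodesics. The flat component of $\log\gamma$ therefore stays in the closed convex set $\mathcal V_N^{\rm fl}$. The flat component of $\xi(\gamma_0,\gamma_1)$ is the difference of two such fields. □

Taking $\gamma_0\equiv p$ proves the second inclusion of Theorem 1.

## D ANALYTIC CURVES AS FRÉCHET MEANS

Fix $y'>w$. This appendix proves the first inclusion of Theorem 1.

### D.1 CURVES ALONG ONE GEODESIC

On $\mathrm{SPD}(d)$, let $\Sigma_1,\Sigma_2$ be the matrices $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ padded with zeros. On $\mathbb H^d$ they were defined in Appendix B. In both cases $|f_1\Sigma_1+f_2\Sigma_2|=r/\Lambda$, where $r^2=f_1^2+f_2^2$. The pair $(f_1,f_2)$ gives normal coordinates on a totally geodesic hyperbolic plane, in units where its curvature is $-1$. Midpoints on the hyperboloid are normalized sums, so
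$$e^{f_1\Sigma_1+f_2\Sigma_2}\ \#_{1/2}\ e^{f_1\Sigma_1-f_2\Sigma_2}=\exp\Big\{\operatorname{artanh}\Big(f_1\frac{\tanh r}{r}\Big)\Sigma_1\Big\}.\tag{10}$$

Time translations and the action of $O(d)$ at $p$ preserve $\Gamma_N$, and hence $\mathcal C$. The $O(d)$-orbit $\mathcal E$ of $\Sigma_1$ spans $E_0$ and contains every $\Sigma_1\cos\theta+\Sigma_2\sin\theta$. Define
$$\mathcal F=\{f:\mathbb T\to\mathbb R\ :\ e^{f\Sigma_1}\in\mathcal C\}.$$
Replacing $\Sigma_1$ by another element of $\mathcal E$ gives the same set. It is convex, symmetric and translation invariant. Applying (10) to $(f_1,f_2)=(\epsilon f,\sqrt{1-\epsilon^2}\,f)$ gives
$$f\in\mathcal F,\quad0\le\epsilon\le1\quad\Longrightarrow\quad\operatorname{artanh}(\epsilon\tanh f)\in\mathcal F.\tag{11}$$

### D.2 A CURVE THAT CARRIES EVERY FREQUENCY

The midpoint in Section 4 carries only odd multiples of $N$. We perturb it so that one conjugate pair of singularities dominates.

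**Lemma D.1 (One dominant singularity).** *There are $y_0\in(0,y')$, $c>0$ and $f\in\mathcal F$ such that $\psi=\tanh f$ satisfies $|\hat\psi(k)|\sim c\,|k|^{-3/2}e^{-y_0|k|}$ as $|k|\to\infty$.*

*Proof.* Choose $\beta\in(0,b)$ with $y_\beta:=N^{-1}\log\coth(\beta/2)<y'$. Then $\cosh Ny_\beta=\coth\beta$ and $\sinh Ny_\beta=1/\sinh\beta$. Put $h(z)=1+\cos z$ and
$$f_1=\beta\cos Nz+s\,h(z),\qquad f_2=\beta\sin Nz,\qquad W_s=f_1\frac{\tanh r}{r},\qquad r^2=f_1^2+f_2^2 .$$
For small real $s$, the fields $f_1\Sigma_1\pm f_2\Sigma_2$ belong to $\mathcal V_N$. So $\operatorname{artanh}W_s\in\mathcal F$ by (10). On a neighborhood of $\overline{\mathbb S_{y'}}$, the function $r^2$ is uniformly close to $\beta^2$, so $W_s(z)$ is holomorphic in $(s,z)$ there. It is even in $z$ and real for real arguments.

We have $W_0=\tanh\beta\cos Nz$. Modulo $2\pi$, the zeros of $1-W_0^2$ are the points
$$z_j=\pi j/N+iy_\beta,\qquad0\le j<2N,$$
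and their conjugates. All are simple. At $(s,z)=(0,z_j)$ we have $r=\beta$ and $f_1^2=\beta^2\coth^2\beta$, which gives
$$\partial_zW=-\frac{iN(-1)^j}{\cosh\beta},\qquad\partial_sW=c_\beta\,h(z_j),\qquad c_\beta=\frac{1-\beta^{-1}\tanh\beta}{\sinh^2\beta}>0.$$
By the implicit function theorem, the perturbed zeros $z_j(s)$ satisfy
$$\operatorname{Im}z_j'(0)=-\frac{c_\beta\cosh\beta}{N}\,(-1)^j\big(1+\cos(\pi j/N)\cosh y_\beta\big).$$
This quantity has its unique minimum at $j=0$. The symmetry $z\mapsto-\bar z$ keeps $z_0(s)$ on the imaginary axis.

Fix a small $s>0$ and write $W=W_s$. By Rouché's theorem, there are $0<y_0<y_1<y'$ such that the only zeros of $1-W^2$ in $\mathbb S_{y_1}$, modulo $2\pi$, are simple zeros at $\pm iy_0$. The zeros of $W_0$ are real and simple. By Rouché's theorem and conjugation, all zeros of $W$ in this strip are real too.

Take $f=\frac12\operatorname{artanh}W\in\mathcal F$. Then
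$$\psi=\frac{1-\sqrt{1-W^2}}{W}.$$
The square root continues from $\mathbb R$ to $\mathbb S_{y_1}$ with vertical slits running outward from $\pm iy_0+2\pi\mathbb Z$. It equals one at the zeros of $W$, since these are real. Hence $\psi$ has no poles in the slit strip.

In the variable $\zeta=e^{iz}$, the series $\sum_{k\ge0}\hat\psi(k)\zeta^k$ therefore continues to $\{|\zeta|<e^{y_1}\}\setminus[e^{y_0},e^{y_1})$. Near $e^{y_0}$ it has the form
$$a_1(\zeta)+a_2(\zeta)(1-e^{-y_0}\zeta)^{1/2},$$
with $a_1,a_2$ holomorphic and $a_2(e^{y_0})\ne0$. For such a series, Darboux's method gives (Flajolet & Sedgewick, 2009, Chapter VI)
$$\hat\psi(k)\sim-\frac{a_2(e^{y_0})}{2\sqrt\pi}\,k^{-3/2}e^{-y_0k}\qquad(k\to\infty).$$
Negative frequencies follow by conjugation. □

Set $\omega_k=(1+|k|)^{3/2}e^{y_0|k|}$. We use three Banach spaces of real functions on $\mathbb T$, with norms
$$\|f\|_{\mathscr W}=\sum_k|\hat f(k)|,\qquad\|f\|_{\mathscr A}=\sum_k\omega_k|\hat f(k)|,\qquad\|f\|_{\mathscr B}=\sup_k\omega_k|\hat f(k)|.$$
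For some $C_0\ge1$,
$$\|fg\|_{\mathscr A}\le\|f\|_{\mathscr A}\|g\|_{\mathscr A},\qquad\|fg\|_{\mathscr B}\le C_0\|f\|_{\mathscr B}\|g\|_{\mathscr B},\qquad\|f*g\|_{\mathscr A}\le\|f\|_{\mathscr B}\|g\|_{\mathscr W}.\tag{12}$$
The first bound uses $\omega_{k+l}\le\omega_k\omega_l$. The second uses $\sum_l(\omega_l\omega_{k-l})^{-1}\le C_0/\omega_k$, which holds because $\max(|l|,|k-l|)\ge|k|/2$ and $\sum_l(1+|l|)^{-3/2}<\infty$. The third is immediate. Each of the three norms dominates a multiple of the uniform norm.

**Lemma D.2 (An invertible convolution kernel).** *There are functions $g\in\mathcal F$ of arbitrarily small $\mathscr B$-norm with $\inf_k\omega_k|\hat g(k)|>0$. For each of them, $\rho\mapsto g*\rho$ is an isomorphism from $\mathscr W$ onto $\mathscr A$.*

*Proof.* Finitely many coefficients of $\psi$ may vanish, so we add a second function. For small $\lambda>0$, we have $\lambda h\in\mathcal F$, and $\chi=\tanh(\lambda h)$ is bounded and holomorphic on $\mathbb S_{y'}$. Thus $\omega_k\hat\chi(k)\to0$.

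Every odd Taylor coefficient of $\tanh$ is nonzero, and $h^l$ has a positive $k$th Fourier coefficient when $l\ge|k|$. Each $\hat\chi(k)$ is therefore a nonzero power series in $\lambda$. By avoiding countably many values of $\lambda$, we make all $\hat\chi(k)$ nonzero. By avoiding countably many values of $\theta\in(0,1)$, we make all $\hat\psi(k)+\theta\hat\chi(k)$ nonzero. Lemma D.1 then gives
$$\inf_k\omega_k|\hat\psi(k)+\theta\hat\chi(k)|>0.$$

By (11) and convexity,
$$g=\tfrac12\operatorname{artanh}(\epsilon\psi)+\tfrac12\operatorname{artanh}(\epsilon\theta\chi)\in\mathcal F.$$
By (12), $\|g-\frac\epsilon2(\psi+\theta\chi)\|_{\mathscr B}=O(\epsilon^3)$. Every small enough $\epsilon>0$ therefore gives the required $g$. The inverse of convolution by $g$ divides the $k$th coefficient by $\hat g(k)$, and is bounded from $\mathscr A$ to $\mathscr W$. □

### D.3 PROOF OF THE FIRST INCLUSION

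For a prescribed target curve, the Fréchet-mean equation is linear in the mixing measure. We solve it for a positive measure.

Choose a basis $e_1,\dots,e_m\in\mathcal E$ of $E_0$, and use it for coordinates. For $u\in E_0$ and $x\in\mathbb R$, the map $\xi(e^u,e^{xe_j})$ is real analytic and $E_0$-valued. It equals $xe_j$ at $u=0$. So for some $r>0$, and all arguments with coordinates at most $r$ in absolute value,
$$\xi(e^u,e^{xe_j})=xe_j+\sum_{|\alpha|\ge1,\ l\ge0}c_{j\alpha l}\,u^\alpha x^l,\qquad\sum_{j,\alpha,l}|c_{j\alpha l}|\,r^{|\alpha|+l}<\infty.\tag{13}$$
Fix $g$ from Lemma D.2 with $C_0\|g\|_{\mathscr B}\le r$ and $\|g\|_\infty\le r$. Then $\|g^l\|_{\mathscr B}\le r^l$ for all $l\ge0$.

The curves
$$\gamma_{j,\pm,s}(t)=e^{\pm g(t-s)e_j},\qquad j\le m,\quad s\in\mathbb T,$$
belong to $\mathcal C$. Given real functions $\rho_j$ with $\|\rho_j\|_\infty\le1$, assign these curves the weights $(2m)^{-1}(1\pm\rho_j(s))\,ds$. This defines a probability measure $\nu$ on $\mathcal C$.

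Let $u:\mathbb T\to E_0$, and let $\|u\|_{\mathscr A}\le r$ denote the largest norm of its coordinates. The point $e^{u(t)}$ minimizes $\int\mathsf d^2(\cdot,\gamma(t))\,d\nu(\gamma)$ exactly when $\int\xi(e^{u(t)},\gamma(t))\,d\nu(\gamma)=0$. By (13), this holds for all $t$ exactly when
$$\sum_j(g*\rho_j)\,e_j+\sum_{j,\,|\alpha|\ge1,\,l\ \rm odd}c_{j\alpha l}\,u^\alpha(g^l*\rho_j)=-\sum_{j,\,|\alpha|\ge1,\,l\ \rm even}c_{j\alpha l}\,u^\alpha(g^l*1).\tag{14}$$

The first sum is a fixed isomorphism from $\mathscr W^m$ onto $\mathscr A^m$. By (12) and (13), the second is an operator between the same spaces with norm $O(\|u\|_{\mathscr A})$. The right side also has norm $O(\|u\|_{\mathscr A})$. For small $\|u\|_{\mathscr A}$, a Neumann series solves (14) with
$$\|\rho_j\|_\infty\le\|\rho_j\|_{\mathscr W}=O(\|u\|_{\mathscr A})\le1.$$
With these weights, the curve $e^u$ minimizes $\int\mathsf D^2(\cdot,\gamma)\,d\nu(\gamma)$ over all continuous curves.

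It remains to apply the standard projection argument for barycenters (Sturm, 2003). Let $\bar\gamma$ be a $\mathsf D$-nearest point to $e^u$ in the compact set $\mathcal C$. Strong convexity of $\mathsf D^2(e^u,\cdot)$ gives
$$\mathsf D^2(e^u,\gamma)\ge\mathsf D^2(e^u,\bar\gamma)+\mathsf D^2(\bar\gamma,\gamma)\qquad(\gamma\in\mathcal C).$$
Integrating against $\nu$ and using minimality shows that $e^u=\bar\gamma\in\mathcal C$.

Finally, $u\in\mathcal H_{y'}(a)$ implies $|\hat u(k)|\le ae^{-y'|k|}$. Since $y_0<y'$, we get $\|u\|_{\mathscr A}=O(a)$. Taking $a$ small completes the proof of Theorem 1. □

## E ENTROPY AND ORACLE BOUNDS

### E.1 PROOF OF COROLLARY 2

By (6), we may work with tangent fields, at the cost of a constant factor in $\varepsilon$. The flat part contributes $O(\log(1/\varepsilon))$. At each frequency $k\ge1$, an $E_0$-valued field has $2m$ real orthonormal Fourier coordinates.

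On $\mathcal H_y(A)$ these coordinates are $O(e^{-yk})$. Rounding them to mesh $c\varepsilon/(1+k^2)$ gives a uniform $\varepsilon$-net. The logarithm of its size is at most
$$2m\sum_{k\ge0}\log_+\frac{C(1+k^2)e^{-yk}}{\varepsilon}=\Big(\frac my+o(1)\Big)\log^2\frac1\varepsilon.$$
Conversely, $\mathcal H_{y'}(a)$ contains the coordinate box with sides $ce^{-y'k}/(1+k^2)$. A grid of mesh $3\varepsilon$ in this box is $3\varepsilon$-separated in $L_2$. The logarithm of its size is $(m/y'+o(1))\log^2(1/\varepsilon)$. Apply (3) and let $y,y'\to w$. □

### E.2 PROOF OF THEOREM 3

Here $C$ denotes absolute constants. Comparing slopes of the loss at the two ends of a diameter of $\mathcal B(p,B)$ gives $\mu B\le L$. The excess risk is thus at most $2L^2/\mu$, and we may assume $N\le n$.

**Approximation.** Since $\log\coth(b/2)\ge2e^{-b}$, we have $1/w\le Ne^b/2$. Put $J=\lceil3Ne^b\log n\rceil$ and apply Theorem 1 with $y=w/2$. For $\gamma\in\mathcal C$, truncating $\log\gamma$ at frequency $J$ makes a uniform error at most
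$$\frac{4A}{w}e^{-wJ/2}\le\frac{2Ae^b}{n^2}=:\eta.$$
Multiplying the truncation by $B/(B+\eta)$ puts it in $\mathcal V_J$ and adds error at most $\eta$. By (6), for $n\ge n_0(\mathcal M,B)$, every curve in $\mathcal C$ is within uniform distance $B/n$ of $\Gamma_J$. The dimension of $\mathcal V_J$ is $D\le Ce^bK\log n$.

**Symmetrization.** Let $\gamma^\circ$ minimize $\mathsf R$ over $\mathcal C$. Put
$$f_\gamma=\ell(\gamma(T),Y)-\ell(\gamma^\circ(T),Y),\qquad q_\gamma=\mathsf d^2(\gamma(T),\gamma^\circ(T)).$$
Write $\mathbb P$ and $\mathbb P_n$ for population and empirical averages. The geodesic between $\gamma^\circ$ and $\hat\gamma$ lies in $\mathcal C$. Strong convexity and the two minimality properties give
$$\mathbb Pf_{\hat\gamma}\ge\tfrac\mu2\,\mathbb Pq_{\hat\gamma},\qquad-\mathbb P_nf_{\hat\gamma}\ge\tfrac\mu2\,\mathbb P_nq_{\hat\gamma}.$$
Hence $\mathbb Pf_{\hat\gamma}\le2(\mathbb P-\mathbb P_n)f_{\hat\gamma}-\frac\mu2(\mathbb P+\mathbb P_n)q_{\hat\gamma}$. Introducing a ghost sample and independent signs $\varepsilon_i$ gives
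$$\mathbb E\,\mathbb Pf_{\hat\gamma}\le2\,\mathbb E\sup_{\gamma\in\mathcal C}\frac1n\sum_i\Big(2\varepsilon_if_\gamma(T_i,Y_i)-\frac\mu2q_\gamma(T_i)\Big).\tag{15}$$
Replace $\gamma$ and $\gamma^\circ$ in the supremum by their approximations in $\Gamma_J$. This costs at most $C(LB+\mu B^2)/n\le CL^2/(\mu n)$.

**Chaining.** Condition on the sample, and let $\mathsf D_n$ be the empirical version of $\mathsf D$. The signed term in (15) has sub-Gaussian increments with scale $2L\mathsf D_n/\sqrt n$. By (6), a $\mathsf D_n$-ball of radius $r$ in $\Gamma_J$ has an $r'$-net of size at most $(3\kappa_Br/r')^D$ for $r'\le r$.

Let $M(r)\ge0$ be the supremum of the signed term over the ball of radius $r$ about the approximated oracle. Put
$$r_0=\frac L\mu\sqrt{\frac{D\log(3\kappa_B)}{n}}.$$
The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives $(\mathbb E_\varepsilon M(r)^3)^{1/3}\le C\mu r_0r$. Split $\Gamma_J$ into dyadic shells and use $(x-a)_+\le x^3/a^2$. The expected supremum is at most
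$$\mathbb E_\varepsilon M(r_0)+\sum_{j\ge1}\mathbb E_\varepsilon\big(M(2^jr_0)-\mu4^jr_0^2/8\big)_+\le C\mu r_0^2\sum_{j\ge0}2^{-j}.$$
Since $\log(3\kappa_B)\le\log3+b$, this proves (4). □

## F PROOF OF THE EXACT MINIMAX RISK

In this appendix, constants may depend on all fixed parameters, but not on $n$ or $\gamma^\star$.

### F.1 THE INFORMATION METRIC

The residuals $U_i=\gamma^\star(T_i)^{-1/2}Y_i\,\gamma^\star(T_i)^{-1/2}$ are independent Riemannian Gaussians centered at $p$, and are independent of the times. Volume grows at most exponentially, so $\mathsf d(p,U)$ has all moments.

The score $S=\sigma^{-2}\log U$ is centered. Its covariance $\mathcal I$ commutes with $O(d)$. By irreducibility, $\mathcal I$ is a positive scalar on each of $E_0$ and $E_{\rm fl}$. The Fisher metric thus rescales the factors of $\mathcal M$, and is a Hadamard metric with the same exponential map. With $\|u\|_{\mathcal I}^2=\int\langle\mathcal Iu,u\rangle\,dt$, we have
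$$\mathsf D_{\mathcal I}(\gamma,\gamma')=\|\xi(\gamma,\gamma')\|_{\mathcal I}\ge\|\log\gamma-\log\gamma'\|_{\mathcal I}.\tag{16}$$

### F.2 UPPER BOUND FOR LEAST SQUARES

Fix $\epsilon\in(0,1/4)$.

**A quadratic inequality.** Let $H(x,U)$ be the Riemannian Hessian of $\mathsf d^2(\cdot,U)/(2\sigma^2)$ at $e^x$, parallel transported to $p$ along the radial geodesic. Hessian comparison gives
$$0\preceq H(x,U)\preceq\sigma^{-2}\big(1+\Lambda\mathsf d(e^x,U)\big)\mathrm{Id}.$$
The information identity gives $\mathbb EH(0,U)=\mathcal I$. By dominated convergence, there is $\eta>0$ such that the random quadratic form
$$Q=H(0,U)-\sup_{|x|\le\eta}\|H(x,U)-H(0,U)\|_{\rm op}\,\mathrm{Id}$$
satisfies $\mathbb EQ\succeq(1-\epsilon)\mathcal I$. This form has all moments.

Let $\xi_1=\xi(\gamma^\star,\hat\gamma)$. Put $s_0=\min\{1,\eta/\|\xi_1\|_\infty\}$ and $\xi_0=s_0\xi_1$. Along the feasible geodesic $\gamma^\star\#_s\hat\gamma$, the empirical loss is convex and is minimized at $s=1$. Its derivative at $s_0$ is therefore nonpositive. Writing this derivative as its value at zero plus an integral of the Hessian gives
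$$\mathbb P_nQ[\xi_0(T),\xi_0(T)]\le\mathbb P_n\langle S,\xi_0(T)\rangle.\tag{17}$$

**Frequency splitting.** Choose $y\in(w/(1+\epsilon),w)$ and put $J=\lceil(1+\epsilon)\log n/(2w)\rceil$. Let $F$ be the space of fields whose curved part has degree at most $J$ and whose flat part has degree at most $N$. Its dimension is
$$D=m(2J+1)+O(1)\sim(1+\epsilon)\,\frac{m\log n}{w}.$$
By Proposition C.3, the $k$th Fourier coefficient of $\xi_0$ has norm at most $Ae^{-y|k|}$. For large $n$ we can therefore write $\xi_0=\zeta+\varrho$ with $\zeta\in F$ and
$$\|\varrho\|_\infty\le\sum_{|k|>J}Ae^{-y|k|}\le n^{-1/2},\qquad|\mathbb P_n\langle S,\varrho\rangle|\le\Delta:=\sum_{|k|>J}Ae^{-y|k|}\,|\mathbb P_nSe^{ikT}|.$$
Define $Z=\sup\{\mathbb P_n\langle S,u\rangle:u\in F,\ \|u\|_{\mathcal I}\le1\}$. Independence gives
$$\mathbb EZ^2=D/n,\qquad\mathbb E\Delta\le C/n.\tag{18}$$

**A good event.** Let $\Omega$ be the event on which $Z\le n^{-1/4}$, $\mathbb P_n|S|\le C$ and, for all $u\in F$,
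$$\mathbb P_nQ[u,u]\ge(1-2\epsilon)\|u\|_{\mathcal I}^2,\qquad\mathbb P_n\|Q\|_{\rm op}|u|^2\le C\|u\|_{\mathcal I}^2.$$
Express these conditions in the uniformly bounded orthonormal Fourier basis of $F$. For large $n$, they hold once each of $O(D^2)$ empirical averages is within $n^{-1/3}$ of its mean. The summands have uniformly bounded twelfth moments. By the inequalities of Rosenthal and Markov, each average fails with probability $O(n^{-2})$. So $\Omega^c$ has probability $o(1/n)$.

On $\Omega$, a constant $u$ gives $\mathbb P_n\|Q\|_{\rm op}\le C$. By Cauchy–Schwarz, the terms involving $\varrho$ on the left of (17) have total size at most $C\|\zeta\|_{\mathcal I}/\sqrt n+C/n$. Hence
$$(1-3\epsilon)\|\zeta\|_{\mathcal I}^2\le Z\|\zeta\|_{\mathcal I}+\Delta+C/n,$$
and therefore
$$\|\zeta\|_{\mathcal I}\le\frac{Z}{1-3\epsilon}+C\sqrt{\Delta+1/n}.\tag{19}$$
On $\Omega$ we also have $\Delta\le Cn^{-1/2}$. It follows that $\|\xi_0\|_\infty\le C\sqrt D\,n^{-1/4}<\eta$ for large $n$. This forces $s_0=1$, so $\xi_0=\xi_1$.

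Off $\Omega$, the error is bounded by a constant. Combining (16), (18), (19) and Minkowski's inequality gives
$$\sup_{\gamma^\star\in\mathcal C}\big(\mathbb E\,\mathsf D_{\mathcal I}^2(\hat\gamma,\gamma^\star)\big)^{1/2}\le\frac{\sqrt{D/n}}{1-3\epsilon}+O(n^{-1/2}).$$
Let $n\to\infty$ and then $\epsilon\to0$ to obtain the upper bound in (5).

### F.3 LOWER BOUND

Fix $y'>w$ and $\epsilon\in(0,1)$. Put
$$J=\Big\lfloor\frac{(1-\epsilon)\log n}{2y'}\Big\rfloor,\qquad D=m(2J+1),\qquad h_n=n^{-1/2+\epsilon/4}.$$
Let $\phi_1,\dots,\phi_D$ be the real Fourier basis of $E_0$-valued fields of degree at most $J$, orthonormal for $\|\cdot\|_{\mathcal I}$. For $\vartheta\in[-h_n,h_n]^D$, put $u_\vartheta=\sum_j\vartheta_j\phi_j$. Then
$$\sup_{\mathbb S_{y'}}|u_\vartheta|\le CDh_ne^{y'J}\le CDn^{-\epsilon/4}\to0.$$
By Theorem 1, all the curves $e^{u_\vartheta}$ lie in $\mathcal C$ for large $n$.

The fields $u_\vartheta$ tend uniformly to zero, and the differential of $\mathsf{Exp}_p$ at zero is the identity. The Fisher information for each $\vartheta_j$ is therefore $1+o(1)$ per observation, uniformly in $j$ and $\vartheta$.

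Give the coordinates independent priors with density $h_n^{-1}\cos^2(\pi x/(2h_n))$, whose information is $\pi^2/h_n^2=o(n)$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error from below by the reciprocal of the sum of the sample and prior informations. Apply it to each coordinate conditionally on the others. For any estimator $\tilde\vartheta$,
$$\mathbb E|\tilde\vartheta-\vartheta|^2\ge\frac{D}{n(1+o(1))+\pi^2/h_n^2}=(1-o(1))\,\frac Dn.$$

Given a curve estimator $\tilde\gamma$ of finite risk, let $\tilde\vartheta$ be the coefficients of $\log\tilde\gamma$ on $\phi_1,\dots,\phi_D$. By (16) and Bessel's inequality,
$$\mathsf D_{\mathcal I}^2(\tilde\gamma,e^{u_\vartheta})\ge|\tilde\vartheta-\vartheta|^2.$$
Letting $n\to\infty$, then $\epsilon\to0$ and $y'\to w$, proves the lower bound in (5).

Finally, a geodesically closed class containing $\Gamma_N$ contains a uniformly dense subset of $\mathcal C$. For a fixed estimator and sample size, Fatou's lemma shows that the risk is lower semicontinuous in $\gamma^\star$. Its supremum over this dense subset thus equals its supremum over $\mathcal C$. This proves the last assertion of Theorem 4. □
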